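# Pooled Votes Make Monotone Pseudo-label Refinement Converge on Every Demonstration Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

*Large language models* (LLMs) can relabel a dataset by reading their own earlier answers as demonstrations. A recent method repeats this step and labels each input by a majority of all answers collected so far, but its analysis covers one round. Standard convergence arguments fail for the full loop, because retrieval is asymmetric and hard labels make the update discontinuous. In this paper, we prove that the loop converges. For binary answers and any black-box model that responds monotonically to demonstration labels, samples with some randomness, and is never exactly tied, the pseudo-labels almost surely settle on a self-consistent labeling. The worst-case number of rounds on $n$ inputs is $\exp(\exp(\Theta(n)))$. Discounting old votes and shifting the thresholds by one random number reduces the self-consistency error after $T$ rounds to $O((\log(nT)/T)^{1/3})$. The same argument shows that continuous-time fictitious play converges from almost every initial belief in every nondegenerate two-player supermodular game.

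## 1. Introduction

LLMs increasingly supply their own supervision. In unsupervised few-shot prompt learning (UFPL; Zhang et al., 2024), the model answers each question with confidently pseudo-labeled neighbors in its context. The new answers are pooled with all earlier ones, and the majority becomes the next pseudo-label. Zhang et al. find pooling to be one of the two most valuable components of their method, and they identify error propagation across rounds as a risk. Their guarantee concerns a single round with independent label noise.

The first question about the full loop is whether it has an outcome at all, or whether its answers depend indefinitely on when it is stopped. An input need not be a demonstration for its own demonstrations, so the energy arguments used on undirected graphs do not apply. A block of labels can travel around a directed cycle. Confidence filtering also changes the graph between rounds, and the theory of smooth stochastic approximation does not cover majority decisions.

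In this paper, we answer this question for a fixed prompt and a *monotone* model, meaning that moving demonstration labels toward one answer never makes that answer less likely. We make no assumption on the graph or on the initial pseudo-labels.

- **Convergence.** With sampling noise and no exact ties, the labels and the high-confidence set almost surely stop changing, and the final state is self-consistent (Theorem 1).
- **Number of rounds.** Our bound on the settling time is doubly exponential in $n$, and this order is attained (Theorem 2).
- **A faster variant.** Two small changes give a polynomial rate that depends only logarithmically on $n$ (Theorem 3).

The main tool is a comparison between a run and time-shifted copies of a slightly perturbed run. It also gives the almost-everywhere form of a long-standing conjecture on fictitious play (Corollary 1).

## 2. Related Work

**Pseudo-labeled Demonstrations.** Self-consistency takes a majority over sampled answers to one question (Wang et al., 2023). Gadetsky et al. (2025) relabel each input using pseudo-labels from the previous round, whereas Zhang et al. (2024) pool all rounds. Exponentially discounted predictions appear in temporal ensembling (Laine and Aila, 2017). Our analysis covers both uniform and discounted pooling.

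**Convergence of Label Refinement.** Existing proofs usually rely on an objective function. This is the case for variants of the Yarowsky algorithm (Abney, 2004), symmetric threshold networks (Goles and Olivos, 1980), and linear propagation on undirected graphs (Shovan et al., 2026). Other methods force termination by freezing labels (David and Weinshall, 2026). We assume no objective and freeze no label.

**Monotone Dynamics.** Hirsch (1985) proved that almost every bounded trajectory of a smooth, irreducible cooperative system approaches the set of equilibria. Benaïm (2000) and Benaïm and Faure (2012) obtained almost sure versions for stochastic approximation. Our mean field is discontinuous and may be reducible, and we obtain explicit rates. Comparing a solution with its translates is the sliding method of Berestycki and Nirenberg (1991), and comparing it with time-rescaled copies goes back to Bénilan and Crandall (1981). Exponentially long transients in deterministic rings were studied by Horikawa and Kitajima (2009), and Theorem 2 uses the same mechanism.

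**Fictitious Play.** Pooled voting is a form of fictitious play, which converges in games with identical interests (Monderer and Shapley, 1996). For two-player supermodular games, convergence is known under diminishing returns (Krishna, 1992) and, in continuous time, for $3\times k$ and $4\times4$ games (Berger, 2007). It is also known when best responses are smoothed (Hofbauer and Sandholm, 2002; Benaïm and Faure, 2012). To our knowledge, the general case with exact best responses was open even for almost every initial belief.

## 3. Our Approach

This section sets up the refinement loop, proves that it converges, and determines how long it can take.

### 3.1 Notations

There are $n$ inputs with answers in $\{-1,1\}$. In round $t$, each input receives $m$ sampled answers, or *votes*, whose average is $V_i(t)$. Its pooled score is $x_i(t)\in[-1,1]$, its pseudo-label is $\hat y_i(t)=\operatorname{sign}x_i(t)$, and its confidence is $(1+|x_i(t)|)/2$.

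A map $F:\mathbb R^n\to[-1,1]^n$ represents the LLM, the prompt, and the retrieval rule together. Thus $F_i(x)$ is the mean vote for input $i$ when demonstrations are built from scores $x$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $C,C_0$ denote absolute constants.

### 3.2 Refinement with Pooled Votes

> **Algorithm 1.** Given initial votes $V(1)$, step sizes $\eta_t$, and an offset $\theta$, set $x(1)=V(1)$. For $t=2,3,\dots$:
> 1. Independently for each input $i$, draw $m$ independent votes with mean $F_i(x(t-1)+\theta\mathbf 1)$.
> 2. Set $x(t)=(1-\eta_t)x(t-1)+\eta_tV(t)$.

The refinement loop of UFPL has $\eta_t=1/t$ and $\theta=0$. It reads the scores only through threshold tests. We allow any $N$ tests of the form
$$A_j(x)=\tfrac12\bigl(\langle w_j,x\rangle-c_j\bigr),$$
where $w_j$ is a probability vector and $|c_j|\le1$. The *state* $\Sigma(x)\in\{-1,1\}^N$ lists their signs, with a fixed convention at zero for each test. For UFPL with confidence threshold $c>1/2$, there are $N=3n$ tests, comparing each $x_i$ with $0$ and $\pm(2c-1)$.

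The state of $x$ is *self-consistent* if $\Sigma(F(x))=\Sigma(x)$. In that case, infinitely many fresh votes would reproduce the current pseudo-labels and the current high-confidence set. We use three assumptions.

- **(A1) Monotonicity.** If $\Sigma(x)\le\Sigma(x')$, then $F(x)\le F(x')$.
- **(A2) No ties.** $|A_j(F(x))|\ge\gamma>0$ for all $j$ and $x$.
- **(A3) Sampling.** $|F_i(x)|\le r<1$ for all $i$ and $x$.

Under (A1), $F$ takes finitely many values, so (A2) only excludes exact equality with a threshold.

**Example 1.** In the model of Zhang et al. (2024), a prompt specifies an attribute $a_i\in\{-1,1\}$, and the LLM fits a sign to the demonstrations. After the votes for input $i$ are multiplied by $a_i$, its prediction is the majority label of its demonstrations, with a fixed default in case of a tie. Take these to be its $K$ nearest confident neighbors. Let each vote equal the prediction with probability $(1+r)/2$, where $0<r<1$ and $r\ne2c-1$. Then (A2) and (A3) hold.

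When a negative neighbor loses confidence, it is dropped or replaced, and the sum of demonstration labels cannot fall. The same is true when a positive neighbor gains confidence. Hence (A1) holds for every attribute, every embedding, and every $K$.

### 3.3 Theoretical Analysis

Let $T_\star$ be the first round from which the state never changes, and put $\kappa=\exp(-C_0N/\gamma^2)$.

**Theorem 1.** *Run Algorithm 1 with $\eta_t=1/t$ and $\theta=0$ under (A1)–(A3). For every $V(1)$ and every $T\ge1$,*
$$\Pr(T_\star>T)\le C\kappa^{-3}N\sqrt{\frac{nm}{1-r}}\;T^{-\kappa/8}.$$
*Almost surely, the state settles, the final state is self-consistent, and $x(t)$ converges to a fixed point of $F$.*

We will bias the early votes upward by a statistically undetectable amount. The next lemma shows that this bias grows until a test is positive in the biased run whenever it is positive at any nearby time in the original run. A late label change would therefore reveal the bias, so it must be unlikely.

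A *path* is a triple of functions of a time $\tau$. It consists of measurable $\sigma\in\{-1,1\}^N$ and $\phi\in[-1,1]^N$ with $|\phi_j|\ge\gamma$, together with an absolutely continuous solution $z\in[-1,1]^N$ of $\dot z=\phi-z$. In particular, $|\dot z_j|\le2$.

**Lemma 1.** *Let $0<\Delta\le1/e$ and $\omega=\kappa\Delta$. Take paths $(\sigma,\phi,z)$ on $[-\Delta,\infty)$ and $(\sigma',\phi',z')$ on $[0,\infty)$, and write $g(\tau,h)=z'(\tau)-z(\tau+h)$. Suppose that:*

1. *$\sigma'(\tau)\ge\sigma(u)$ implies $\phi'(\tau)\ge\phi(u)$.*
2. *On either path, $\sigma_j=\operatorname{sign}z_j$ whenever $|z_j|\ge\gamma/8$.*
3. *If $|h|\le\min\{1,\Delta e^{\tau/2}\}$ and $g_j(\tau,h)\ge\omega$, then $\sigma'_j(\tau)\ge\sigma_j(\tau+h)$.*
4. *$z'(0)\ge z(0)+\Delta\mathbf 1$.*

*Then $\sigma'(\tau)\ge\sigma(\tau+h)$ for all $|h|\le1/8$ and all $\tau\ge\kappa^{-1}\log(1/\Delta)$.*

**Proof.** Say that a *cover of width $a$* holds at $\tau$ if $\sigma'(\tau)\ge\sigma(\tau+h)$ for all $|h|\le a$. We have
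$$\partial_\tau g(\tau,h)=\phi'(\tau)-\phi(\tau+h)-g(\tau,h).\tag{1}$$
By condition 1, $e^\tau g_j(\tau,h)$ is nondecreasing for $|h|\le a$ while the cover holds. Let $Q(\tau,a,d)$ be the statement that, for all $j$ and $|h|\le a$,
$$g_j(\tau,h)\ge-d,\qquad\text{and}\qquad g_j(\tau,h)\ge2\omega\ \text{ if }\ |z_j(\tau+h)|\le3\gamma/8.$$

*Step 1: maintaining a cover.* Suppose $Q(\tau,a,d)$ holds with $d\ge0$, $a\le\min\{1,\Delta e^{\tau/2}\}$, and
$$\ell:=16(d+\omega)/\gamma\le\min\{a,\gamma/32\}.$$
We claim that the cover of width $a$ holds on $[\tau,\tau+\gamma/16]$, and that $Q(\tau+q,a-\ell,de^{-q})$ holds for all $q\in[\gamma/32,\gamma/16]$.

At a time $s$ in this interval, suppose that
$$g_j(s,h)\ge e^{-(s-\tau)}g_j(\tau,h)-\omega/2\quad\text{for all }j\text{ and }|h|\le a.\tag{2}$$
Then the cover holds at $s$, by the following cases.

- If $|z_j(\tau+h)|\le3\gamma/8$, then $g_j(s,h)\ge\omega$, and condition 3 applies.
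- If $z_j(\tau+h)<-3\gamma/8$, then $z_j(s+h)\le-\gamma/4$, so $\sigma_j(s+h)=-1$.
- If $z_j(\tau+h)>3\gamma/8$, then $z'_j(s)\ge\gamma/4-d-\omega/2\ge\gamma/8$, so $\sigma'_j(s)=1$.

As long as the cover has held, (1) gives (2) without the term $\omega/2$. By uniform continuity, (2) never fails on the interval. This proves the cover and the first half of $Q$.

For the second half, put $s_1=\tau+q$ and $s_0=s_1-\ell\ge\tau$. Take $|h|\le a-\ell$ with $|z_j(s_1+h)|\le3\gamma/8$. Then $|z_j|\le\gamma/2$ on $I=[s_0+h,s_1+h]$. Let $v=z_j(s_1+h)-z_j(s_0+h)$.

- If $v\le-\gamma\ell/4$, then $g_j(s_1,h)=g_j(s_1,h-\ell)-v\ge\gamma\ell/4-d$.
- If $v\ge\gamma\ell/4$, then $g_j(s_0,h)=g_j(s_0,h+\ell)+v\ge\gamma\ell/4-d$.
- Otherwise, $|\int_I\phi_j|=|v+\int_Iz_j|\le3\gamma\ell/4$, so $\phi_j\ge\gamma$ somewhere on $I$. That point is within $a$ of every $s\in[s_0,s_1]$, so the cover gives $\phi'_j\ge\gamma$ throughout $[s_0,s_1]$. Hence $\int_{s_0}^{s_1}[\phi'_j(s)-\phi_j(s+h)]\,ds\ge\gamma\ell/4$.

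In each case, (1) yields $g_j(s_1,h)\ge\gamma\ell/8-d\ge2\omega$, proving the claim.

*Step 2: widening a cover.* Set
$$\varepsilon=2^{-13}\gamma^2,\qquad L=90N/\varepsilon,\qquad\delta=e^{-L}/8,$$
and choose $C_0$ so that $\kappa\le\varepsilon\delta/(4L)$. Suppose $Q(\tau_0,a,d)$ holds with $d=\varepsilon\delta a$ and $\Delta/4\le a\le\min\{1/4,\Delta e^{\tau_0/2}\}$. Then $L\omega\le d$.

Any time in $[\tau_0+1,\tau_0+L]$ is reached by at most $32L/\gamma$ applications of Step 1, each with $\ell\le\gamma\delta a/256$. The successive values of $d$ sum to at most $64d/\gamma$. The total loss of width is therefore at most
$$\frac{16}{\gamma}\cdot\frac{64d+32L\omega}{\gamma}\le\frac{\delta a}{4}.$$
With $b=(1-\delta/4)a$, the cover of width $b$ holds on $[\tau_0,\tau_0+L]$, and $Q(\tau,b,d/2)$ holds on $[\tau_0+1,\tau_0+L]$. We now find a time in the latter interval at which $Q(\tau,b+\delta a,d)$ holds.

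Fix $j$ and an endpoint $h=\pm b$. Write
$$\psi(s)=\phi_j(s+h),\qquad y(s)=z_j(s+h),\qquad\rho(s)=\phi'_j(s)-\psi(s)\ge0.$$
Let $\zeta$ be the first time at which $\int_{\tau_0}^{\zeta}\rho=b$, or $\tau_0+L$ if this does not happen by then.

We first bound the movement of $y$ before $\zeta$. For $0\le q\le b$, the cover gives $\psi(s-q)-\psi(s)\le\rho(s)$ if $h=b$, and $\psi(s)-\psi(s-q)\le\rho(s-q)$ if $h=-b$. Splitting a general $q\le\zeta-\tau_0$ into $\lceil q/b\rceil$ equal pieces gives
$$\int_{\tau_0+q}^{\zeta}\bigl[\pm(\psi(s-q)-\psi(s))\bigr]_+ds\le\lceil q/b\rceil b\le q+1,$$
where the sign is that of $h$. Solving $\dot y=\psi-y$ gives
$$-\dot y(s)=e^{-(s-\tau_0)}\bigl(y(\tau_0)-\psi(s)\bigr)+\int_0^{s-\tau_0}e^{-q}\bigl(\psi(s-q)-\psi(s)\bigr)\,dq.$$
Thus $\int_{\tau_0}^{\zeta}[\mp\dot y]_+\le2+\int_0^\infty e^{-q}(q+1)\,dq=4$. Since $|y|\le1$, we obtain $\int_{\tau_0}^{\zeta}|\dot y|\le10$.

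Call $\tau\in[\tau_0,\zeta]$ *bad* for $(j,h)$ if $\int_{\tau-\delta a}^{\tau+\delta a}|\dot y|>d/2$. By Fubini's theorem and Markov's inequality, the bad times have measure at most $22\delta a/(d/2)=44/\varepsilon$. There are $2N$ pairs $(j,h)$, and $88N/\varepsilon<L-1$. So some $\tau\in[\tau_0+1,\tau_0+L]$ is bad for no pair.

At this time, consider any $h'$ within $\delta a$ of an endpoint $h$.

- If $\tau>\zeta$, then (1) gives $g_j(\tau,h)\ge e^{-L}b-d\ge3\delta a$. Hence $g_j(\tau,h')\ge\delta a\ge2\omega$.
- If $\tau\le\zeta$, then $g_j(\tau,h')\ge g_j(\tau,h)-d/2\ge-d$. Moreover, $|z_j(\tau+h')|>3\gamma/8$. Otherwise $|y|\le\gamma/2$ on $[\tau-\delta a,\tau+\delta a]$, so $|\dot y|\ge\gamma/2$ there, and $\tau$ would be bad.

This establishes $Q(\tau,b+\delta a,d)$.

*Step 3: iteration.* Condition 4 gives $Q(0,a_0,\varepsilon\delta a_0)$ with $a_0=\Delta/4$. Define $a_{k+1}=\min\{(1+\delta/2)a_k,1/4\}$. Step 2 produces times $\tau_k$, with increments in $[1,L]$, at which $Q(\tau_k,a_k,\varepsilon\delta a_k)$ holds. It remains applicable because $a_k\le\Delta e^{k/2}\le\Delta e^{\tau_k/2}$.

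The width reaches $1/4$ within $4\delta^{-1}\log(1/\Delta)$ iterations, and hence by time $\kappa^{-1}\log(1/\Delta)$. From then on, a cover of width at least $1/8$ holds at all times. ∎

**Proof of Theorem 1.** Fix an integer
$$t_0\ge\max\bigl\{(C/\kappa)^9,\ (8/(1-r))^{4/3}\bigr\},\tag{3}$$
and put $\Delta=t_0^{-3/4}$ and $\xi=\Delta t_0^{-1/9}$.

*Three coupled runs.* Let $x^+$ and $x^-$ be runs in which the vote means in rounds $2,\dots,t_0$ are shifted by $4\Delta$ and $-4\Delta$. Generate corresponding votes from the same uniform variable. By (A1) and induction, $V^-\le V\le V^+$ and $x^-\le x\le x^+$.

The Kullback–Leibler divergence between votes with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. The chain rule and Pinsker's inequality therefore bound the total variation distance between the laws of the two biased runs:
$$\operatorname{TV}(x^+,x^-)\le8\sqrt{nm/(1-r)}\;t_0^{-1/4}.\tag{4}$$

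*Their paths.* For each run, let $\mu(t)$ be the conditional mean of $V(t)$, with $\mu(1)=V(1)$. For real $t\ge1$ and $\tau=\log(t/t_0)$, define
$$\sigma(\tau)=\Sigma(x(\lfloor t\rfloor)),\qquad\phi(\tau)=A(\mu(\lfloor t\rfloor+1)),\qquad z(\tau)=A\Bigl(\frac1t\int_0^t\mu(\lfloor s\rfloor+1)\,ds\Bigr).$$
Since $A$ is affine, $\dot z=\phi-z$. These are paths on the intervals required by Lemma 1. With $x^+$ as the primed run, condition 1 follows from (A1). Condition 4 holds because $z^+_j(0)-z_j(0)\ge2\Delta(t_0-1)/t_0$.

*The sampling noise.* At integer times, $A_j(x(t))=z_j(\tau)+M_j(t)/t$, where $M_j$ is a martingale with increments bounded by one. By Azuma's inequality, outside an event of probability $CN/t_0$, all three runs satisfy
$$|M_j(t)|\le t^{0.51},\qquad|M_j(u)-M_j(t)|\le t^{0.01}|u-t|^{1/2}$$
for all $j$ and all integers $t\ge t_0/4$ and $u\in[t/4,4t]$. Rounding $t$ changes $z$ by $O(1/t)$, so condition 2 follows.

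For $\tau\ge0$ and $|h|\le\min\{1,\Delta e^{\tau/2}\}$, the same bounds give
$$A_j(x(\lfloor te^h\rfloor))-A_j(x(\lfloor t\rfloor))=z_j(\tau+h)-z_j(\tau)+O(\xi).\tag{5}$$
Indeed, the error is at most $Ct^{0.01}(\sqrt{|h|/t}+1/t)\le Ct_0^{0.01-7/8}\le C\xi$.

Next, the variables $Y_s=\frac12\langle w_j,V^+(s)-V(s)\rangle$ lie in $[0,1]$. Let $B_t$ be the sum of their conditional means up to round $t$. For $0<\lambda\le1$, the process $\exp(\lambda(1-\lambda)B_t-\lambda\sum_{s\le t}Y_s)$ is a supermartingale. Thus
$$\sum_{s\le t}Y_s\ge(1-\lambda)B_t-t^{0.01}/\lambda$$
except with probability $\exp(-t^{0.01})$. Apply this at each integer $t\ge t_0$ with $\lambda_t=t_0^{-1/9}(t_0/t)^{1/2}$, for which $t^{0.01}/(\lambda_tt)\le\xi$. Outside another event of probability $CN/t_0$,
$$A_j(x^+(\lfloor t\rfloor))-A_j(x(\lfloor t\rfloor))\ge(1-\lambda_{\lfloor t\rfloor})\bigl(z^+_j(\tau)-z_j(\tau)\bigr)-O(\xi).\tag{6}$$

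Suppose now that $g_j(\tau,h)\ge\omega$. Then $z^+_j(\tau)-z_j(\tau)\ge D$, where $D=z_j(\tau+h)-z_j(\tau)+\omega$. Since $|D|\le3\Delta e^{\tau/2}$, we have $\lambda_{\lfloor t\rfloor}|D|=O(\xi)$. Subtracting (5) from (6) gives
$$A_j(x^+(\lfloor t\rfloor))-A_j(x(\lfloor te^h\rfloor))\ge\omega-O(\xi),$$
which is positive by (3). This proves condition 3. With all signs reversed, the same argument applies to $x^-$.

*Conclusion.* Given $T$, choose $t_0=\lfloor T^{\kappa/2}\rfloor$. If (3) fails, the claimed bound exceeds one. Otherwise, $\log(T/t_0)\ge\kappa^{-1}\log(1/\Delta)$, and Lemma 1 applies at round $T$.

Outside the exceptional events, if test $j$ takes both signs during $[T,e^{1/8}T]$, then at round $\lfloor T\rfloor$ it is positive in $x^+$ and negative in $x^-$. Since these runs are ordered, the probability of this disagreement equals the difference between their probabilities of a positive test. It is at most (4). Hence
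$$\Pr\bigl(\text{the state changes during }[T,e^{1/8}T]\bigr)\le CN\sqrt{nm/(1-r)}\;T^{-\kappa/8}.$$
Summing over the windows starting at $Te^{k/8}$, $k\ge0$, costs a factor $C/\kappa$ and proves the bound.

After the state settles, the vote mean is a constant vector $x^\star$. The martingale strong law gives $x(t)\to x^\star$. By (A2), $\Sigma(x^\star)$ is the final state, so $F(x^\star)=x^\star$. ∎

**Remark 1.** The final label of every input is the model's more likely answer given the final demonstrations. This holds however few votes are drawn per round. Self-consistency does not imply correctness, but it restricts which errors survive. Any remaining error is one that the model prefers in its final context.

### 3.4 Number of Rounds

For $N=O(n)$, fixed $\gamma$ and $r$, and $m$ polynomial in $n$, Theorem 1 gives settling within $\exp(\exp(O(n)))$ rounds with high probability. The next example shows that this order cannot be improved.

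**Example 2.** Place an even number $n$ of inputs on a circle. Each retrieves its two neighbors, and the model attends only to the preceding one, so $F_i(x)=\frac12\operatorname{sign}x_{i-1}$ with indices modulo $n$. The initial votes are independent, with mean $1/2$ for $i\le n/2$ and $-1/2$ otherwise. Assumptions (A1)–(A3) hold with $N=n$, $\gamma=1/4$, and $r=1/2$.

**Theorem 2.** *In Example 2, let $\eta_t=1/t$, $\theta=0$, and $m\ge C\log n$. For large $n$, with probability at least $1-1/n$, every pseudo-label changes after round $2^{1.2^n}$.*

**Proof.** Let $u_i(0)$ be the sign of the initial vote mean, and let $u_i(s)=\hat y_{i-1}(s)$ for $s\ge1$. By the Azuma–Hoeffding inequality,
$$\Bigl|2t\,x_i(t)-\sum_{s=0}^{t-1}u_i(s)\Bigr|<t^{3/4}/4\quad\text{for all }i,t,\tag{7}$$
except with probability $2n\sum_t e^{-m\sqrt t/128}\le1/n$. Assume (7).

If $u_i=1$ on $\{0,\dots,B-1\}$, then $\hat y_i(t)=1$ for $1\le t\le3B/2$. Induction along the first half of the circle shows that $u_{n/2}=1$ at all integers in $[a_0,b_0]$, where $a_0=2^{12}$ and $b_0=1.5^{n/2-1}-1$.

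Suppose $u_i=1$ at all integers in $[a_k,b_k]$, where $a_k\ge2^{k+12}$. Put $\varepsilon_k=2^{-3-k/4}$. For $t\ge a_k$, (7) gives
$$2t\,x_i(t)>2(\min\{t,b_k\}-a_k-2)-t-t^{3/4}/4\ge2(\min\{t,b_k\}-a_k)-(1+\varepsilon_k)t.$$
Hence $u_{i+1}=1$ at all integers in $[a_{k+1},b_{k+1}]$, where
$$a_{k+1}=\frac{2a_k}{1-\varepsilon_k},\qquad b_{k+1}=\frac{2(b_k-a_k)}{1+\varepsilon_k}.$$
The ratios $R_k=b_k/a_k$ satisfy $R_{k+1}=(R_k-1)(1-\varepsilon_k)/(1+\varepsilon_k)$. Since $\sum_k\varepsilon_k<\infty$, we have $R_k\ge R_0/C-k$.

As $\sqrt{1.5}>1.2$, it follows that $R_k\ge2$ for all $k\le1.2^n+n+1$. The last $n$ of these intervals visit every input, so every input has label $1$ at some round after $2^{1.2^n}$. The same argument from the second half of the circle gives label $-1$. ∎

**Remark 2.** There are two sources of delay. Overturning an old majority doubles the elapsed time, and balanced blocks erode exponentially slowly. The next variant addresses both.

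### 3.5 Discounted Votes with a Random Threshold

Draw one offset $\theta$ uniformly from $[-\beta,\beta]$, where $0<\beta\le1$, and use it for all inputs and rounds. We measure the distance from self-consistency by
$$\mathcal E_i(T)=\bigl|F_i(x(T)+\theta\mathbf 1)-x_i(T)\bigr|.$$

**Theorem 3.** *Let $F:\mathbb R^n\to[-1,1]^n$ be any nondecreasing map, and let $T\ge2$. For every $V(1)$ and every input $i$, the following hold.*

*(a) With $\eta_t=1/t$,*
$$\mathbb E\,\mathcal E_i(T)\le\frac C\beta\Bigl(\frac1{\log T}+\frac{\sqrt{\log(nT)}}{T^{1/4}}\Bigr).$$

*(b) With the constant step size $\eta=(T^2\log(nT))^{-1/3}$,*
$$\mathbb E\,\mathcal E_i(T)\le\frac C\beta\Bigl(\frac{\log(nT)}T\Bigr)^{1/3}.$$

**Proof.** Take $t_0=\lceil\sqrt T\rceil$ and $\bar\eta=1/t_0$ in (a), and $t_0=1$ and $\bar\eta=\eta$ in (b). Define
$$\tau_t=-\sum_{s=t_0+1}^t\log(1-\eta_s),\qquad H=\tau_T,\qquad\nu=C\sqrt{\bar\eta\log(nT)},\qquad\varepsilon=\max\{8/H,4\nu\}.$$
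Both claims reduce to $\mathbb E\,\mathcal E_i(T)\le C\varepsilon/\beta$, so assume $\varepsilon\le1$.

Let $z$ follow the recursion for $x$ from round one, with each later vote average replaced by its conditional mean. On $[\tau_t,\tau_{t+1})$, put $y(\tau)=x(t)+\theta\mathbf 1$ and interpolate $z$ by $\dot z=F(y)-z$. At round $t$, the difference $x-z$ is a weighted sum of martingale differences whose squared weights total at most $\bar\eta$. Azuma's inequality gives $\|y-\theta\mathbf 1-z\|_\infty\le\nu$ on $[0,H+1]$, except with probability $1/T$.

Couple this run monotonically with runs having offsets $\theta\pm\varepsilon$, and assume the last bound for all three. For $\lambda\in[1,1+1/H]$, put $D(\tau)=z^+(\tau)-z(\lambda\tau)$. The coupling gives $D(0)\ge0$. While $D\ge-(\varepsilon/2)\mathbf 1$, we have $y^+(\tau)\ge y(\lambda\tau)$, and therefore
$$\dot D=F(y^+(\tau))-F(y(\lambda\tau))-D-(\lambda-1)\dot z(\lambda\tau)\ge-D-(\varepsilon/4)\mathbf 1.$$
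By continuity, $D\ge-(\varepsilon/4)\mathbf 1$ throughout $[0,H]$. Together with the reversed argument, this yields
$$y^-(H)\le y(\tau)\le y^+(H)\quad\text{for all }\tau\in[H,H+1].$$

Let $G(y)=F_i(y)+y_i$ and $\Omega=G(y^+(H))-G(y^-(H))$. The coupling makes $\Omega$ nonnegative. On $[H,H+1]$, the derivative $\dot z_i$ is within $\Omega+\nu$ of $F_i(y(H))-x_i(T)$, and its integral is at most $\Omega+2\nu$ in absolute value. Hence $\mathcal E_i(T)\le2\Omega+3\nu$.

Finally, $\Gamma(\theta)=\mathbb E[G(y(H))\mid\theta]$ is bounded by $4$ in absolute value for $|\theta|\le2$. Averaging over the offset telescopes:
$$\mathbb E\,\Omega=\frac1{2\beta}\int_{-\beta}^{\beta}\bigl(\Gamma(\theta+\varepsilon)-\Gamma(\theta-\varepsilon)\bigr)\,d\theta\le\frac{8\varepsilon}\beta.$$
The exceptional events contribute at most $6/T\le C\varepsilon$. ∎

**Remark 3.** Theorem 3 allows soft labels, ties, and deterministic decoding. Under (A1) and (A2), take $\beta=\gamma$. The state of $x(T)+\theta\mathbf 1$ is then exactly self-consistent once every $\mathcal E_i(T)<\gamma$. For fixed $\gamma$, Markov's inequality shows that this holds with probability $0.99$ after $\exp(O(n))$ rounds in (a), and after $O(n^3\log n)$ rounds in (b). Iterating $F$ from the all-positive labeling also finds a fixed point, but it discards the initial pseudo-labels.

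## 4. Ablations and an Application

This section tests the hypotheses of Theorem 1 and then applies the analysis outside pseudo-labeling.

### 4.1 Ablation Studies

**Last round only.** With $\eta_t=1$, assumption (A3) gives every vote pattern probability at least $((1-r)/2)^{nm}$ in every round. The labels never settle, and their limiting distribution does not depend on the initial pseudo-labels.

**Without monotonicity.** On a cycle of three inputs, $F_i(x)=-\frac12\operatorname{sign}x_{i-1}$ has no self-consistent state.

**With ties.** If $F_i\equiv0$, then $t\,x_i(t)$ is a centered random walk and changes sign infinitely often.

**Without sampling.** Let $F(x)=(\operatorname{sign}x_2,\operatorname{sign}x_1)$ and $V(1)=(1/2,-1/2)$. The two labels swap in every round.

**Three unordered answers.** Index inputs and answers modulo three. Input $i$ copies the label of input $i-1$ with probability $0.3$. It instead answers $i$, $i-1$, or $i+1$ with probabilities $0.4$, $0.25$, and $0.05$. Its most likely answer is $i$ exactly when input $i-1$ does not carry label $i-1$. No labeling meets all three conditions, so pooled plurality voting never settles. This obstruction is known from coordination games on directed graphs (Apt et al., 2016).

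### 4.2 Fictitious Play

Consider a finite game with linearly ordered actions and payoffs $u_p\in[0,1/2]$. It is *supermodular* if, for $a<b$, the difference $u_p(b,s)-u_p(a,s)$ is nondecreasing in the other players' actions $s$. It is *nondegenerate* if these differences never vanish.

**Corollary 1.** *In every nondegenerate supermodular game, the following hold.*

*(a) Suppose that in each round, every player estimates each payoff difference between adjacent actions by $m$ independent $\pm1$ samples with that mean. Each then plays the lowest action with the highest cumulative estimated payoff. For any number of players, play almost surely settles on a strict Nash equilibrium.*

*(b) With two players, consider continuous-time fictitious play, $\dot q\in\operatorname{BR}(q)-q$, where $\operatorname{BR}$ denotes mixed best responses. From Lebesgue-almost every initial pair of mixed strategies, every solution eventually plays a fixed strict Nash equilibrium.*

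**Proof.** For (a), use one input for each player and pair of adjacent actions. For each $a<b$, test whether the average of the scores between $a$ and $b$ is strictly positive. If a player chooses $b$ at $x$ and $a$ at $x'$, this test is positive at $x$ and negative at $x'$. Actions are therefore monotone in the state, and supermodularity gives (A1). Nondegeneracy gives (A2), and (A3) holds with $r=1/2$. Theorem 1 applies, and self-consistent states are strict equilibria.

For (b), put $Z_j(q)=u_p(b,q_{-p})-u_p(a,q_{-p})$ for $j=(p,a,b)$ with $a<b$. Discard the constant $Z_j$, whose signs never change. If none remain, the claim is immediate. Otherwise, let $N$ be their number and $\gamma$ their least absolute value at pure profiles. Moving mass from the lowest to the highest action of both players strictly increases every remaining $Z_j$.

Take finitely many points on a line in this direction, each with a solution that does not settle. Choose $\Delta\le1/e$ so that any two points differ by at least $5\Delta$ in every $Z_j$, and start the solutions at time $-\Delta$.

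To obtain paths, cut time into short cells and partition each cell by the set of best responses. Divide each part among its pure best responses, giving every action the same total weight as in the original solution. This produces measurable pure profiles $s(\tau)\in\operatorname{BR}(q(\tau))$. Put $\phi=Z(s)$ and solve $\dot z=\phi-z$ from $Z(q(-\Delta))$. For sufficiently short cells, $\|z-Z(q)\|_\infty<\omega/2$ at all times.

Set $\sigma_j=1$ if $Z_j(q)>0$ or $s_p=b$, and $\sigma_j=-1$ otherwise. As in (a), $\sigma'\ge\sigma$ implies $s'\ge s$, which gives condition 1 of Lemma 1. Conditions 2 and 3 follow from the approximation, and condition 4 follows from $|\dot z_j|\le2$. The lemma thus applies to every ordered pair of our solutions.

Let $W=\log(4/\gamma)$. If $\sigma$ is constant for a time $W$, then $s$ is constant and $Z(q)$ acquires the signs of $Z(s)$. The profile $s$ is then a strict equilibrium and the unique best response from that time on. So each of our solutions changes some $\sigma_j$ in every window of length $W$.

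Cover a late window by $\lceil8W\rceil$ consecutive closed intervals of length $1/8$. If one solution changes $\sigma_j$ on one of them, Lemma 1 makes $\sigma_j$ positive throughout that interval for every higher solution. Each line therefore contains at most $N\lceil8W\rceil$ exceptional points.

A solution settles exactly when it enters the open set where $Z(q)$ has the signs of $Z(s)$ for some strict equilibrium $s$. Locally uniform limits of solutions are solutions, so the exceptional set is closed. By Fubini's theorem, it has measure zero. ∎

## 5. Conclusion

We proved that pooling votes makes monotone pseudo-label refinement settle almost surely, with no symmetry, smoothness, or condition on the demonstration graph. Uniform pooling can require doubly exponentially many rounds, while discounted votes with a random threshold approach self-consistency at a polynomial rate.

The results concern a fixed prompt and binary answers, and they do not by themselves guarantee higher accuracy. It remains open whether the exponent $1/3$ in Theorem 3 is optimal. Corollary 1(b) also leaves open convergence from the exceptional initial beliefs.
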